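\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\ex}{ex}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Learning Overlapping Mixtures of Gaussians\\
Using the $2$-Means Algorithm on a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means algorithm makes many passes over one data set. For heavily
overlapping clusters, however, the known guarantee concerns a symmetrized
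variant that draws new data in every round. For two unit-variance Gaussians in
$\R^d$ whose means are a small distance $2\mu$ apart, this guarantee, due to
Chaudhuri, Dasgupta and Vattani, calls for $\tO(d/\mu^6)$ samples in all.

We show that ordinary $2$-means needs only $\tO(d/\mu^4)$ samples, for every
$0<\mu\le1$. The algorithm starts from a random hyperplane through the sample
mean and reuses the same $n$ points throughout. After $O(\mu^{-2}\log n)$
rounds, the normal of its separator stays within angle
$O(\mu^{-2}\sqrt{(d+\log n)/n})$ of the line through the means. The sample
requirement is optimal among all algorithms up to logarithmic factors, and the
error is optimal up to a constant when $d\ge\log n$. The separation may be
arbitrarily small, so the number of rounds may far exceed the dimension.
\end{abstract}

\section{Introduction}

The $k$-means algorithm~\cite{L82} alternates between assigning points to their
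nearest centers and moving each center to the mean of its points. Three
questions can be asked about it on data from a mixture of Gaussians: whether it
finds the clusters from an uninformed start, how many rounds this takes, and
how many samples it needs compared with the best possible procedure.

Chaudhuri, Dasgupta and Vattani~\cite{CDV09} took up these questions for two
components. They studied a variant of $2$-means in which the separator always
passes through the true center of the mixture and each round receives its own
batch of samples. For an equal mixture of unit-variance Gaussians with means
$\pm\mu b$, $\|b\|=1$, they showed that the variant has a near-optimal sample
requirement when $\mu>1$. For small $\mu$ their bound is $\tO(d/\mu^4)$ samples
per round over $\tO(1/\mu^2)$ rounds, or $\tO(d/\mu^6)$ in total. They point
out that the last factor comes from the fresh batches, which the algorithm used
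in practice does not draw.

In this paper we remove both modifications and obtain the optimal total. The
difficulty lies in the first rounds. A random start has overlap about
$1/\sqrt d$ with $b$, so a round gains about $\mu^2/\sqrt d$. At the optimal
sample size, the sampling error of a round is a vector of length close to
$\mu^2$. One must therefore show that this vector remains almost orthogonal to
$b$, although it is produced by a discontinuous map applied many times to the
same data.

The key idea is to have the algorithm simulated by an \emph{observer} who sees
the data only through linear queries. The observer looks at a point rarely, and
through noise, when the point is far from the current separator. We show that
it reproduces the run exactly and yet learns little about $b$. The troublesome
part of the sampling error is essentially a vector that the observer can
compute, and so it cannot be aligned with $b$.

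\head{Our Results.}
Let $\theta_t$ be the angle between the normal of the separator in round $t$
and the line through the means. Section~\ref{sec:exact} records the effect of
one round when expectations are exact. Section~\ref{sec:finite} contains the
main result, Theorem~\ref{thm:main}: for every $0<\mu\le1$, if
$n\ge d\,\mathrm{polylog}(n)/\mu^4$, then unmodified $2$-means satisfies
\[
 \sin\theta_t=O\Big(\frac1{\mu^2}\sqrt{\frac{d+\log n}{n}}\Big)
 \qquad\text{for all } t\ge \frac{C\log n}{\mu^2}.
\]
Thus $\cos^2\theta_t\ge1-\gamma$ is reached with $\tO(d/(\mu^4\gamma))$
samples. The corresponding bound in~\cite{CDV09}, for the variant, is
$\tO(d/(\mu^6\gamma^2)+d/(\mu^4\gamma^3))$. Section~\ref{sec:lower} recalls the
lower bound showing that our dependence on $d$, $\mu$ and $\gamma$ cannot be
improved.

We treat equal weights and equal variances only. The power of the logarithm in
our sample requirement is a large constant, and we do not determine the best
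one.

\head{Related Work.}
There are two lines of closely related work. The first analyzes $k$-means on a
single sample when the clusters are well separated; see for
example~\cite{KK10}. The closest result is that of Lu and Zhou~\cite{LZ16}.
They require the signal-to-noise ratio to exceed a large constant and the start
to be better than random, and they treat a random start at separation of order
$d^{1/4}$. Ndaoud~\cite{N22} obtains sharp recovery thresholds for a modified
iteration with a spectral start. In the other direction, Lederman et
al.~\cite{L26} show that when the noise is high and $d$ is much larger than
$n$, almost every partition is a fixed point of $2$-means. We know of no
published guarantee for $2$-means on a single sample as $\mu\to0$.

The second line concerns EM, which uses soft assignments. Global convergence
for two components was proved in~\cite{XHM16,DTZ17}. Wu and Zhou~\cite{WZ21}
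showed that randomly initialized EM for the symmetric mixture succeeds on a
single sample of size $\tO(d/\mu^4)$, and our theorem is the counterpart of
theirs for $2$-means. Their proof rests on a Lipschitz bound for the sampling
error of the EM map, and on comparison with an auxiliary run in the manner
of~\cite{CCFM19}. With hard assignments only a square-root modulus of
continuity is available. We use a comparison of their kind in
Lemma~\ref{lem:middle}, but it is useful only once the overlap is already
fairly large.

Several of our tools come from elsewhere. Conditioning a Gaussian matrix on
adaptive linear measurements is standard in the analysis of message
passing~\cite{B14,BM11}, including from a random start~\cite{LFW23,CSX26}. In
its usual form it reveals a full matrix-vector product in each round, which
exhausts the matrix after $d$ rounds. Simchowitz, El Alaoui and
Recht~\cite{SER18} used likelihood ratios of query transcripts to bound
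overlaps with a planted vector, in order to prove lower bounds for PCA. We use
that idea to prove convergence. Answering queries with noise to limit what they
reveal is familiar from adaptive data analysis~\cite{D15}; here the noise
exists only in the proof. The hidden labels are handled by Chatterjee's method
of exchangeable pairs~\cite{C07}.

\section{The Setting}

We are given $n$ independent points $x_i=\mu s_ib+z_i$, where $b\in\R^d$ is a
unit vector, $0<\mu\le1$, the $s_i$ are uniform signs and $z_i\sim N(0,I_d)$.
Write $\bar x$ for their mean. The partitions found by the algorithm below are
unchanged by translating or rescaling the data, so it is no restriction that
the mixture is centered and has unit variance.

\head{$2$-means$(x_1,\dots,x_n)$}
\begin{enumerate}
\item Draw a uniformly random unit vector $u_0$, and place the centers at
$\bar x\pm u_0$.
\item In round $t=0,1,\dots$, assign each of the $n$ points to the nearer
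center, and then move each center to the mean of its points.
\end{enumerate}

\head{Notation.}
A hyperplane $H=(u,\beta)$, with $\|u\|=1$, gives $x$ the label
$\sigma=\sign(\ip xu-\beta)$. Let $H_t=(u_t,\beta_t)$ be the separator in round
$t$, let $\sigma_t\in\{\pm1\}^n$ be its labels and $\bar\sigma_t$ their
average, and put $h_i(t)=\ip{x_i}{u_t}-\beta_t$. Then
$\beta_0=\ip{\bar x}{u_0}$. The new centers are
$\bar x\pm v_{t+1}/(1\pm\bar\sigma_t)$, where
\begin{equation}\label{eq:update}
 v_{t+1}=\frac1n\sum_i\sigma_{ti}(x_i-\bar x),\qquad
 u_{t+1}=\frac{v_{t+1}}{\|v_{t+1}\|},\qquad
 \beta_{t+1}=\ip{\bar x}{u_{t+1}}-\frac{\bar\sigma_t\|v_{t+1}\|}{1-\bar\sigma_t^2}.
\end{equation}
If $v_{t+1}=0$, the separator is left unchanged. The \emph{overlap} is
$a_t=\ip{u_t}b$, so $\cos\theta_t=|a_t|$. Nothing changes when $(b,s)$ is
replaced by $(-b,-s)$, and we write the proofs for $a_0>0$.

Let $X$ and $Z$ be the matrices with rows $x_i$ and $z_i$, and let $y=Zb$. We
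write $\varphi,\Phi$ for the standard normal density and distribution function,
and $\kappa=2\varphi(0)=\sqrt{2/\pi}$. For a failure probability $\delta$, set
\[
 L=\frac{\ln n}{\delta},\qquad \eps=\sqrt{\frac{d+\ln n}{n}},\qquad
 T=\Big\lceil\frac{3\ln n}{\mu^2}\Big\rceil,\qquad \ell=\eps T,\qquad
 \eta=\ell^{1/100}.
\]
Roughly, $\eps$ is the length of one step and $\ell$ is the length of the path
over $T$ rounds.

The letters $c,C$ denote positive absolute constants. In the proofs,
$f\lesssim g$ means $f\le L^Cg$, and $\tO(g)$ is a term of norm $\lesssim g$.
The constant in Theorem~\ref{thm:main} is chosen last. Its hypothesis then
makes $n$ large and $\ell$ smaller than any prescribed power of $1/L$, so a
fixed positive power of $\eta$ absorbs the factors hidden in $\lesssim$. Note
that $1/T\le\mu^2\lesssim1/T=\eps/\ell$. \emph{With high probability} means
with probability $1-O(n^{-100})$. We use at most $n^{10}$ such events, and work
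on their intersection.

\section{Exact Estimation}\label{sec:exact}

We begin with the expected effect of one round. For $\beta=0$ this is the
computation of~\cite{CDV09}. Define
\[
 \psi(\tau)=\frac{2\Phi(\tau)-1}{2\varphi(\tau)}=\int_0^\tau e^{(\tau^2-r^2)/2}\,dr .
\]
Then $\psi(\tau)\ge\tau$ for $\tau\ge0$, and $\psi(\tau)=\tau+O(|\tau|^3)$ for
$|\tau|\le1$.

\begin{lemma}\label{lem:pop}
Let $\sigma$ be the label given by $(u,\beta)$ to a random point
$x=\mu sb+z$, and let $\tau=\mu\ip ub$. Then, with errors $O(\beta^2)$,
\[
 \E[\sigma z]=2\varphi(\tau)u,\qquad
 \E[\sigma s]=2\varphi(\tau)\psi(\tau),\qquad
 \E[\sigma]=-2\varphi(\tau)\beta .
\]
\end{lemma}

The proof is in the Appendix. With exact expectations and $\beta=0$, a round
therefore maps $u$ to the unit vector $G(u)$ along $u+\mu\psi(\mu a)b$, where
$a=\ip ub$. Put $g(u)=G(u)-u$. The normalizing factor is
$(1+2a\mu\psi+\mu^2\psi^2)^{-1/2}$, from which
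\begin{equation}\label{eq:g}
 g(u)=\mu^2ab+O(\mu^2a^2),\qquad \|g(u)-g(u')\|\le C\mu^2\|u-u'\|.
\end{equation}
So a small overlap is multiplied by about $1+\mu^2$ in each round.

\section{Finite Samples}\label{sec:finite}

The main lemma of this section says that the same rate of growth holds on a
single sample, in every round, from the very first.

\begin{lemma}\label{lem:key}
Under the hypothesis of Theorem~\ref{thm:main} below, with probability at least
$1-2\delta/3$ we have $a_0\ge1/(L\sqrt d)$, and
\begin{equation}\label{eq:growth}
 |a_{t+1}-(1+\mu^2)a_t|\le\tfrac12\mu^2a_t
\end{equation}
for every $t\le T$ such that $a_0,\dots,a_t\le\ell$.
\end{lemma}

Once the overlap exceeds $\ell$, a uniform bound on the sampling error is
enough.

\begin{lemma}\label{lem:late}
Under the same hypothesis, with high probability the following hold for all
$t$. First, $|\beta_t|\le C\eps$. Second, if $a_t\ge\ell$, then
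$a_{t+1}\ge\ell$ and $\tan\theta_{t+1}\le(1-\mu^2/4)\tan\theta_t+C\eps$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$,
$n\ge3$, $0<\mu\le1$ and $0<\delta\le1/2$, and suppose that
\[
 n\ge\Big(\frac{\ln n}{\delta}\Big)^{C}\frac{d}{\mu^4}.
\]
Then, with probability at least $1-\delta$, $2$-means satisfies
\[
 \sin\theta_t\le\frac{C}{\mu^2}\sqrt{\frac{d+\ln n}{n}}
 \qquad\text{for all } t\ge\frac{C\ln n}{\mu^2}.
\]
In particular, the bound holds for the partition at which the algorithm stops.
\end{theorem}

\begin{proof}
We have $a_0\ge1/n$ and $(1+\mu^2/2)^T\ge e^{\mu^2T/3}\ge n$. By
Lemma~\ref{lem:key}, $a_t>\ell$ for some $t\le T$, and then
$\tan\theta_t\le1/\ell\le\sqrt n$. By Lemma~\ref{lem:late}, for every $j\ge0$,
$\tan\theta_{t+j}\le e^{-\mu^2j/4}\sqrt n+4C\eps/\mu^2$.
\end{proof}

The proofs of Lemmas~\ref{lem:key} and~\ref{lem:late} are in the Appendix. For
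Lemma~\ref{lem:key} we distinguish two cases.

\head{Large overlap.}
If $a_t>\ell^2/\eta$, we compare the run with one that ignores the direction
$b$. The two runs may drift about $\ell^2$ apart, which is affordable in this
case (Lemma~\ref{lem:middle}).

\head{Small overlap.}
If $a_t\le\ell^2/\eta$, the path $u_0,\dots,u_t$ is nearly a straight line, and
most points cross the separator at most once (Lemma~\ref{lem:path}). This lets
the observer follow the run with few queries (Lemma~\ref{lem:observer}). We
define a number $\Gamma_t$ that bounds the overlap with $b$ of a unit vector
computed by the observer (Lemma~\ref{lem:info}). Comparing the true labels with
those of a straight path shows that the error in~\eqref{eq:growth} is
$\tO((\eta a_t+\sqrt\eta\,\ell^{3/2}\Gamma_t)/T)$ (Lemma~\ref{lem:transfer}).
The structure of the queries gives $\Gamma_t\lesssim\ell^{-3/2}a_t$
(Lemma~\ref{lem:exposure}). The error is therefore $\tO(\sqrt\eta\,\mu^2a_t)$.

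\section{Lower Bounds}\label{sec:lower}

The following bound shows that Theorem~\ref{thm:main} is near-optimal. It is
not new: it is the form for angles of the minimax bound in~\cite{WZ21}. We
include the short proof.

\begin{theorem}
Let $d\ge2$ and $0<\mu\le1$. For every estimator based on $n$ samples there is
a $b$ such that the expected sine of its angle with $b$ is at least
$c\min(1,\mu^{-2}\sqrt{d/n})$.
\end{theorem}

\begin{proof}
Let $p_b$ be the mixture density and $p_0$ the standard Gaussian density. As
$p_{b'}\ge e^{-1/2}p_0$,
\[
 \mathbf{KL}(p_b,p_{b'})\le e^{1/2}\!\int\frac{(p_b-p_{b'})^2}{p_0}
 =2e^{1/2}\big(\cosh\mu^2-\cosh(\mu^2\ip b{b'})\big)\le C\mu^4(1-\ip b{b'}^2).
\]
Take $b=\sqrt{1-\alpha^2}\,e_1+\alpha w$, where $\alpha\le1/2$ and $w$ ranges
over a $\frac12$-packing of the unit sphere of $e_1^\perp$ of size at least
$\max(2,e^{cd})$. The pairwise sines lie between $c\alpha$ and $2\alpha$. Put
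$\alpha=c\min(1,\mu^{-2}\sqrt{d/n})$ and apply Fano's inequality, or Le Cam's
two-point bound when $d$ is bounded~\cite{Y97}.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proofs of Lemmas~\ref{lem:pop} and~\ref{lem:late}}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Given $s$, the label depends only on the standard normal $\ip zu$. Hence
$\E[\sigma z\mid s]=2\varphi(\beta-s\tau)u$ and
$\E[\sigma\mid s]=1-2\Phi(\beta-s\tau)$. Average over $s$ and expand at
$\beta=0$. The first two expectations are even in $\beta$, the third is odd,
and all have bounded second derivatives.
\end{proof}

\head{Notation.}
Let $\omega_i=(z_i,s_i,1)\in\R^{d+2}$, with law $P$ and empirical law $P_n$.
For a hyperplane $H$ with labels $\sigma$, let
$\cE(H)=\frac1n\sum_i\sigma_i\omega_i-\E[\sigma\omega]$. The errors
\[
 \Delta(H)=\frac1n\sum_i\sigma_ix_i-\E[\sigma x],\qquad e(H)=\bar\sigma-\E[\sigma]
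\]
are images of $\cE(H)$ under linear maps of norm at most $2$. The distance
between two hyperplanes is $\|u-u'\|+|\beta-\beta'|$. We often call the point
$x_i$ \emph{row} $i$.

\begin{lemma}\label{lem:unif}
With high probability, the following hold for all the objects named.
\begin{enumerate}
\item[(a)] For nonempty $S\subseteq[n]$ and unit $w$,
$\sum_{i\in S}\ip{\omega_i}w^2\le C(d+|S|\ln n)$. In particular, fewer than $d$
rows have $|\ip{\omega_i}w|>L$.
\item[(b)] For an intersection $R$ of at most four halfspaces,
$|P_n(R)-P(R)|\lesssim\eps\sqrt{P(R)}+\eps^2$.
\item[(c)] $\|\cE(H)\|\le C\eps$ and $\|\bar x\|\le C\eps$.
\item[(d)] If $H,H'$ are at distance at most $D$, where $D\ge\eps^2$, then
$\|\sigma-\sigma'\|^2\lesssim nD$ and $\|\cE(H)-\cE(H')\|\lesssim\eps\sqrt D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the norm bound for a matrix with independent sub-Gaussian
rows~\cite{V18}, with a union bound over $S$. Part (b) is the relative
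deviation inequality of Vapnik and Chervonenkis~\cite{BBL05} for a class of
VC dimension $O(d)$.

For (c), symmetrize, and condition on a sample with
$\frac1n\sum_i\omega_i\omega_i^\top\preceq CI$, which holds with high
probability. The functions $\sigma\ip\omega w$, over all $H$ and unit $w$, have
bounded norm in $L^2(P_n)$ and covering numbers at most $(C/r)^{Cd}$ at radius
$r\le1$. To see this, first cover $w$. Then, for each $w$ in the net, cover the
halfspaces under the measure $\ip\omega w^2dP_n$ using the VC covering bound.
The tail form of Dudley's inequality~\cite{V18} gives the claim. The bound on
$\bar x$ is the case $\beta\to-\infty$.

For (d), the labels of $x$ can differ only if $|\ip xu-\beta|\le 3LD$ or
$|\ip x{u-u'}|>2LD$. This has probability $\lesssim D$, and (b) gives the first
claim. For the second, fix a unit $w$ and write
\[
 \ip\omega w=\int_0^L\big(1\{\ip\omega w>r\}-1\{\ip\omega w<-r\}\big)dr
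 +\text{remainder}.
\]
Apply (b) to the intersection of each level set with each of the two wedges on
which the labels differ. The remainder vanishes unless $|\ip\omega w|>L$. By
(a) its average absolute value is $\lesssim d/n$, and its expected absolute
value is at most $1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
Let $\tau_t=\mu a_t$. If $|\beta_t|=O(\eps)$, then $\bar\sigma_t=O(\eps)$, and
Lemmas~\ref{lem:pop} and~\ref{lem:unif}(c) give
\begin{equation}\label{eq:v}
 v_{t+1}=2\varphi(\tau_t)\big(u_t+\mu\psi(\tau_t)b\big)+\Delta(H_t)+O(\eps^2).
\end{equation}
Thus $\|v_{t+1}\|\le\kappa(1+|\tau_t|)+O(\eps)$. Also
$|\bar\sigma_t|\le(2\varphi(\tau_t)+O(\eps))|\beta_t|+|e(H_t)|$. Since
$\kappa^2e^{-\tau^2/2}(1+|\tau|)\le0.86$ for all $\tau$,
\eqref{eq:update} gives
\begin{equation}\label{eq:offset}
 |\beta_{t+1}|\le0.9|\beta_t|+|\ip{\bar x}{u_{t+1}}|+C|e(H_t)|.
\end{equation}
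By induction, $|\beta_t|\le C\eps$ for all $t$.

Now let $a_t\ge\ell\ge3\eps\ln n/\mu^2$. By~\eqref{eq:v}, the vector
$v_{t+1}/(2\varphi(\tau_t))$ has component at least
$(1+\mu^2)a_t-C\eps\ge(1+\mu^2/2)a_t$ along $b$, and its orthogonal part has
length at most $\sin\theta_t+C\eps$. As $1/a_t\le1+\tan\theta_t$,
\[
 \tan\theta_{t+1}\le(1-\mu^2/3)\big(\tan\theta_t+C\eps(1+\tan\theta_t)\big)
 \le(1-\mu^2/4)\tan\theta_t+C\eps .
\]
The right side is at most $\max(\tan\theta_t,1)$, so $a_{t+1}\ge\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}: Large Overlap}

The bound $a_0\ge\delta/(2\sqrt d)\ge1/(L\sqrt d)$ holds with probability at
least $1-\delta/2$, and we assume it from now on. Say that a round $t\le T$ is
\emph{on track} if $a_t\le\ell$ and~\eqref{eq:growth} holds in all earlier
rounds. By induction, it suffices to prove~\eqref{eq:growth} for such $t$.
Write $A=a_t$. Then
\[
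 a_0\le\dots\le a_t=A,\qquad d^{-1/2}\lesssim A,\qquad
 n^{-1/2}\lesssim\eps A,\qquad \mu^2A\lesssim\eps .
\]
Let $P_u^\perp$ be the projection orthogonal to $u$.
Normalizing~\eqref{eq:v} gives, for $r\le t$,
\begin{equation}\label{eq:step}
 V_r:=u_{r+1}-u_r=g(u_r)+\kappa^{-1}P_{u_r}^\perp\Delta(H_r)+\tO(\eps^2),
 \qquad \|v_{r+1}\|=\kappa+\tO(\eps).
\end{equation}

\begin{lemma}\label{lem:middle}
If $t$ is on track, then
$\max_{r\le t}|\beta_r|+|a_{t+1}-(1+\mu^2)a_t|\lesssim\eps\sqrt{A+\ell^2}$.
\end{lemma}

\begin{proof}
Let $\tilde u_0$ be the unit vector along $P_b^\perp u_0$, and
$\tilde u_{r+1}$ the unit vector along
$P_b^\perp\sum_ix_i\sign\ip{x_i}{\tilde u_r}$. Put
$\tilde H_r=(\tilde u_r,0)$. This sequence is determined by $u_0$ and the
vectors $P_b^\perp x_i$ up to their signs. Conditionally on these, the labels
given by $\tilde H_r$ are independent uniform signs, independent of the numbers
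$\ip{x_i}b$. Hoeffding's inequality and Lemma~\ref{lem:unif}(a) show that, with
high probability,
\[
 |\ip b{\Delta(\tilde H_r)}|+|e(\tilde H_r)|+|\ip{\bar x}{\tilde u_r}|
 \lesssim n^{-1/2}\lesssim\eps A\qquad(r\le T).
\]
Consequently $\tilde u_{r+1}-\tilde u_r
=\kappa^{-1}P^\perp_{\tilde u_r}\Delta(\tilde H_r)+\tO(\eps^2+\eps A)$.

Let $D=\eps^2+\max_{r\le t}(\|u_r-\tilde u_r\|+|\beta_r|)$, so $D\le C$.
Subtract the last recursion from~\eqref{eq:step}, use~\eqref{eq:g} and
Lemma~\ref{lem:unif}(d), and sum over rounds:
\[
 \|u_r-\tilde u_r\|\lesssim A+T(\mu^2A+\eps A+\eps\sqrt D)\lesssim A+\ell\sqrt D .
\]
In the same way, \eqref{eq:offset} and $|\beta_0|\lesssim n^{-1/2}$ give
$|\beta_r|\lesssim\eps A+\eps\sqrt D$. Hence $D\lesssim A+\ell\sqrt D$, that
is, $D\lesssim A+\ell^2$. This bounds the offsets. It also gives
$|\ip b{\Delta(H_t)}|\lesssim\eps\sqrt{A+\ell^2}$. Now take the inner product
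of~\eqref{eq:step} with $b$, and use~\eqref{eq:g} and
$\mu^2A^2\lesssim\eps A$.
\end{proof}

If $A>\ell^2/\eta$, the bound of the lemma is
$\lesssim\eps\sqrt A\le\sqrt\eta\,A/T$, and~\eqref{eq:growth} follows.

\subsection{Proof of Lemma~\ref{lem:key}: Small Overlap}

Call a round $t$ \emph{early} if it is on track and $A=a_t\le\ell^2/\eta$. If
there is an early round, then $d\ge\ell^{-3}\ge\ln n$, and so
$d\le n\eps^2\le2d$ and $dT\le n\eps\ell$.

\subsubsection{The Path}

Let $w_{ri}=\eps/(\eps+|h_i(r)|)$. The sum $\Omega_i=\sum_{r\le t}w_{ri}$
measures the time that row $i$ spends near the separator.

\begin{lemma}\label{lem:path}
Let $t$ be early.
\begin{enumerate}
\item[(a)] $\frac1n\ip y{\sigma_0}=\kappa a_0+\tO(\eps a_0)$ and
$a_1=(1+\mu^2)a_0+\tO(\eps a_0)$.
\item[(b)] $c\eps\le\|V_0\|\le C\eps$, and $\|V_r-V_0\|\le\eta\eps$ for $r<t$.
Also $|\beta_r|\le\eta^4\eps$ for $r\le t$.
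\item[(c)] All but at most $d$ rows are \emph{steady}, meaning that
$|h_i(r+1)-h_i(r)-\ip{x_i}{V_0}|\le3\eta^4\eps$ for all $r<t$.
\item[(d)] $\sum_iw_{ri}w_{r'i}\lesssim n\eps/(1+|r-r'|)$ for $r,r'\le t$.
Hence $\sum_i\Omega_i^2\lesssim n\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $u_0$ is independent of the data, so Lemma~\ref{lem:unif}(c)
applies in the plane of $u_0$ and $b$, where its error is $\tO(n^{-1/2})$. As
$|\beta_0|\lesssim n^{-1/2}$, Lemma~\ref{lem:pop} gives the first claim and
$\frac\mu n\ip s{\sigma_0}=\kappa\mu^2a_0+\tO(\eps a_0)$. Add these and divide
by $\|v_1\|=\kappa+\tO(\eps)$. The centering term
$\bar\sigma_0\ip{\bar x}b$ is $\tO(n^{-1/2})$.

(b) The bound on offsets is Lemma~\ref{lem:middle}. Since
$\mu^2A\lesssim\eps\ell/\eta$, \eqref{eq:step} gives $\|V_r\|\le C\eps$. Given
the projection of the data on the plane of $u_0$ and $b$, the other $d-2$
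coordinates of $v_1$ are independent $N(0,(1-\bar\sigma_0^2)/n)$. So
$\|V_0\|\ge c\eps$ with high probability. For $r\ne r'$, the hyperplanes $H_r$
and $H_{r'}$ are at distance at most $C\eps|r-r'|$. By~\eqref{eq:g},
\[
 \|g(u_r)-g(u_{r'})\|\le C\mu^2\min(A,\eps|r-r'|)\le C\mu^2\sqrt{A\eps|r-r'|}.
\]
Together with~\eqref{eq:step} and Lemma~\ref{lem:unif}(d), this yields
\begin{equation}\label{eq:holder}
 \|V_r-V_{r'}\|^2\lesssim\eps^3|r-r'|/\eta ,
\end{equation}
which completes (b).

(c) We use the Rademacher--Menshov decomposition. Each $V_r-V_0$ is a sum of
$O(\ln n)$ increments of $V$ over dyadic intervals. By~\eqref{eq:holder}, the
squared norms of all dyadic increments add up to $\tO(\eps^2\ell/\eta)$. So, by
Cauchy--Schwarz and Lemma~\ref{lem:unif}(a), every set $S$ of $d$ rows
satisfies
\[
 \sum_{i\in S}\max_{r<t}\ip{x_i}{V_r-V_0}^2\lesssim d\eps^2\ell/\eta .
\]
Thus fewer than $d$ rows have $\max_r|\ip{x_i}{V_r-V_0}|>\eta^4\eps$. Add the
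bound on offsets.

(d) By (b), the sine of the angle between $u_r$ and $u_{r'}$ is at least
$c\eps|r-r'|$. For $r\ne r'$, the pair $(\ip x{u_r},\ip x{u_{r'}})$, with $x$ a
new random point, thus has density at most $C/(\eps|r-r'|)$. By
Lemma~\ref{lem:unif}(b), the number of rows with $|h_i(r)|\le2^j\eps$ and
$|h_i(r')|\le2^{j'}\eps$ is $\lesssim2^{j+j'}n\eps/|r-r'|+d$. Now use
\[
 w_{ri}\le\frac Cn+C\sum_{0\le j\le\log_2n}2^{-j}\,1\{|h_i(r)|\le2^j\eps\}
\]
and $d\le n\eps/T$. For $r=r'$, use a single slab in the same way.
\end{proof}

\subsubsection{The Observer}

The observer knows $u_0$ and the parameters, but not $b$ or $s$. It may ask two
kinds of queries. A \emph{row query} $(i,q,\lambda)$ returns
$\ip{x_i}q+\lambda N$, where $N$ is a standard normal variable used only for
this query. It is \emph{exact} if $\lambda=0$. A \emph{sum query} returns
$X^\top f$ for a chosen $f\in\R^n$.

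Let $\mathbf Z$ consist of $Z$ and all the noise variables, and let
$\mathbf X=\mathbf Z+\mu sb^\top$. Here a matrix is regarded as a vector whose
noise coordinates are zero. Every answer is a linear functional of $\mathbf X$,
or a list of $d$ of them. Let $\Pi$ be the orthogonal projection onto the span
of the functionals asked so far. We write $\Pi X$ and $\Pi Z$ for the matrix
parts of $\Pi\mathbf X$ and $\Pi\mathbf Z$. Let $\lev_i$ be the sum of the $d$
diagonal entries of $\Pi$ that belong to row $i$. The \emph{transcript},
meaning $u_0$ and the answers, determines $\Pi$, $\Pi X$ and $\lev_i$.

The observer first asks for $X^\top\one$, which gives $H_0$. In round
$r=0,\dots,T$ it acts as follows, with $\Lambda_i=L^2\sqrt{1+\lev_i}$ evaluated
at the start of the round.
\begin{enumerate}
\item Suppose row $i$ was last checked in round $r'$, with result $o$. If
$\Lambda_i\|u_r-u_{r'}\|+|\beta_r-\beta_{r'}|<|o|/4$, skip the row and keep its
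label.
\item Check every row that was not skipped. For $\lambda=1,\frac12,\frac14,\dots$,
while $\lambda\ge1/n$, ask $(i,u_r,\lambda)$ and let $o$ be the answer minus
$\beta_r$. Stop as soon as $|o|\ge5L\lambda$. If this never happens, obtain $o$
from the exact query $(i,u_r,0)$. Label the row $\sign o$. If its label has
changed since round $r-1$, also ask $(i,u_r,0)$.
\item Ask for $X^\top\sigma_r$, and compute $H_{r+1}$ from~\eqref{eq:update}.
\item In round $0$ only, ask $(i,V_0,0)$ and $(i,u_0,\eta\ell)$ for every $i$.
Denote the noise variable of the second query by $N_i$.
\end{enumerate}
Formally, the observer uses its own labels in these steps, and all vectors to
which we apply probability bounds are defined from its run.
Lemma~\ref{lem:observer} shows that this run is the true one.

There are at most $n^2$ functionals. Orthonormalize them in the order asked, to
get $M_1,M_2,\dots$, and put $G_k=\ip{M_k}{\mathbf Z}$. Given $s$, $b$ and the
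earlier answers, $M_k$ is determined and $G_k$ is standard normal. We use two
standard consequences, at the end of any round.
\begin{enumerate}
\item[(F1)] Let $c_k$ be determined before the $k$th answer, given $s$ and $b$.
With high probability, if $\sum c_k^2\le n^{10}$ then
$|\sum c_kG_k|\le L(\sum c_k^2+n^{-10})^{1/2}$. If all $|c_k|\le1$, then also
$|\sum c_k(G_k^2-1)|\lesssim(1+\sum c_k^2)^{1/2}$. Both follow from the
exponential supermartingale, applied to each dyadic range of $\sum c_k^2$.
\item[(F2)] Given $s$, $b$ and the transcript, $\mathbf Z-\Pi\mathbf Z$ is a
standard Gaussian vector in the kernel of $\Pi$.
\end{enumerate}

At the end of round $t$, let $k_i$ be the number of row queries asked of row
$i$. Let $\Pi'$ be the projection onto the span of the row queries alone. Let
$\ex_i$ be the sum of the diagonal entries of $\Pi-\Pi'$ in row $i$. Queries on
different rows are orthogonal, and $\Pi-\Pi'$ is a projection of rank at most
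$d(T+2)$. Hence
\begin{equation}\label{eq:lev}
 \lev_i\le k_i+\ex_i,\qquad \sum_i\ex_i\le d(T+2).
\end{equation}

\begin{lemma}\label{lem:observer}
With high probability:
\begin{enumerate}
\item[(a)] All the observer's labels are correct.
\item[(b)] A noisy query in a check of row $i$ in round $r$ has
$\lambda\ge\min(1,|h_i(r)|/(12L))$. A check uses an exact query only if
$|h_i(r)|\le12L/n$ or the label changes.
\item[(c)] If $t$ is early, then $k_i\lesssim1+\Omega_i^2+\ex_i$. Hence
$\sum_ik_i\lesssim n$.
\end{enumerate}
\end{lemma}

\begin{proof}
All noise variables are at most $L$ in absolute value. So a check in round $r'$
returns $o$ with $|o-h_i(r')|\le|o|/5$. A check that continues past level
$\lambda$ has $|h_i(r')|\le6L\lambda$, which gives (b).

By (F1), applied to each coordinate, row $i$ of $\Pi Z$ has norm at most
$L\sqrt{1+\lev_i}$. The vector $q=u_r-u_{r'}$ is known at the start of round
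$r$. Splitting $x_i$ into $\mu s_ib$, its part in $\Pi Z$ and the rest, (F2)
gives
\[
 |\ip{x_i}q|\le\big(1+L\sqrt{1+\lev_i}+L\big)\|q\|\le\Lambda_i\|q\|.
\]
A skipped row therefore has $|h_i(r)-o|<|o|/2$. This proves (a) by induction on
$r$.

For (c), let $\Lambda_i$ have its value at the end of round $t$, which is the
largest so far. Let $r'<r$ be consecutive checks of row $i$, the first with
result $o$. The row was not skipped in round $r$, so
$|o|\le C\Lambda_i\eps(r-r')$. For $r'\le j<r$ we have $|h_i(j)|\le2|o|$. Hence
$\sum_{r'\le j<r}w_{ji}\ge c/\Lambda_i$, and there are at most
$1+C\Lambda_i\Omega_i$ checks. Each takes $O(\ln n)$ queries.
By~\eqref{eq:lev}, $k_i\lesssim1+\Omega_i\sqrt{1+k_i+\ex_i}$, which gives the
first claim. The second follows from Lemma~\ref{lem:path}(d).
\end{proof}

\subsubsection{What the Observer Learns}

Consider the transcript at the end of round $t$. Define a symmetric matrix $B$
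by $f^\top Bf=\|\Pi(fb^\top)\|^2$ for $f\in\R^n$, and put
\[
 \hat y=(\Pi Z)b,\qquad \hat x=(\Pi X)b=\hat y+\mu Bs .
\]
Then $\one\one^\top/n\preceq B\preceq I$, and $B$ and $\hat x$ are determined
by the transcript and $b$. Let
\[
 \cI=1+\mu^2\sqrt{\tr B}+\mu^4\big(\|B\|_F^2+\hat y^\top B\hat y\big),
 \qquad \Gamma_t=\sqrt{\cI/d}.
\]
By rotation invariance we may take $b$ to be uniformly random and independent
of $u_0$. The next lemma is stated for this joint law, without conditioning on
$a_0$.

\begin{lemma}\label{lem:info}
Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] $|\hat y_i|\lesssim\sqrt{B_{ii}}$ for all $i$, and
$\big|\|\hat y\|^2-\tr B\big|\lesssim\sqrt{\tr B}$.
\item[(b)] We can write $s=\xi+\mu\hat y+\varrho$, where
$|\varrho_i|\lesssim\mu^3B_{ii}^{3/2}$ and
$\mu\|B^{1/2}(s-\xi)\|\lesssim\sqrt\cI$. For any given $f$ determined by the
transcript and $b$,
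\[
 |\ip f\xi|\lesssim\|f\|,\qquad \mu|\ip f{Bs}|\lesssim\sqrt\cI\,\|B^{1/2}f\|.
\]
\item[(c)] For any given $k$-dimensional subspace $E$ determined by the
transcript alone, the projection of $b$ on $E$ has squared norm
$\lesssim k/d+\Gamma_t^2$. This holds simultaneously for the spans of all
subsets of $\{u_0,\dots,u_{t+1}\}$, with $k$ the size of the subset.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m_k$ be the matrix part of $M_k$ applied to $b$. Then
$\hat y=\sum_kG_km_k$ and $B=\sum_km_km_k^\top$. The first claim follows from
(F1), since $B_{ii}\ge1/n$. For a set $J$ of indices write
$\hat y_J=\sum_{k\in J}G_km_k$. Then
\[
 \|\hat y\|^2-\tr B=\sum_k(G_k^2-1)\|m_k\|^2+2\sum_kG_k\ip{m_k}{\hat y_{[1,k)}} .
\]
The first sum is $\tO(\sqrt{\tr B})$ by (F1). For the second, split each
$[1,k)$ into dyadic intervals $J$. Using $B\preceq I$, and then (F1) on each
coordinate of $\hat y_J$,
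\[
 \sum_k\ip{m_k}{\hat y_{[1,k)}}^2\lesssim\sum_J\sum_k\ip{m_k}{\hat y_J}^2
 \le\sum_J\|\hat y_J\|^2\lesssim\tr B .
\]
One more application of (F1) finishes (a).

\smallskip
(b) Given $s$ and $b$, the likelihood ratio of the transcript, relative to data
with no signal, is
\begin{equation}\label{eq:lik}
 \exp\big(\mu\ip s{\hat x}-\tfrac12\mu^2s^\top Bs\big).
\end{equation}
So, given $b$ and the transcript, the law of $s$ is proportional
to~\eqref{eq:lik}. Let $K$ be $\mu^2B$ with its diagonal set to zero, so that
$\|K\|\le1$. The conditional mean of $s_i$ given the other signs is
\[
 \pi_i=\tanh(\mu\hat x_i-(Ks)_i)=\tanh(\mu\hat y_i+\mu^2B_{ii}s_i).
\]
We show that $F(s)=\ip f{s-\pi}$ is sub-Gaussian, by the following result
of Chatterjee~\cite[Theorem 1.5]{C07}. Let $(s,s')$ be an exchangeable pair on
a finite set, and $W$ an antisymmetric function with
$\E[W(s,s')\mid s]=F(s)$. If
$\frac12\E[\,|(F(s)-F(s'))W(s,s')|\mid s]\le v$ always, then
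$\Pr[|F|\ge r]\le2e^{-r^2/(2v)}$.

Obtain $s'$ by resampling a uniformly chosen coordinate from its conditional
law, and let $W=n\ip f{s-s'}$. Put $\tilde f_j=(1-\pi_j^2)f_j$. By Taylor's
theorem, flipping $s_i$ changes $F$ by at most
\[
 2|f_i|+2|(K\tilde f)_i|+2\sum_jK_{ij}^2|f_j| .
\]
The symmetric matrix $(K_{ij}^2)$ has row sums at most $1$, hence norm at most
$1$. Multiplying by $|f_i|$ and summing, we may take $v=6\|f\|^2$.

Set $\xi_i=(1+\mu^2B_{ii})(s_i-\pi_i)$. Then $|\ip f\xi|\lesssim\|f\|$, and
\[
 \varrho_i=\big(\pi_i-\mu\hat y_i-\mu^2B_{ii}s_i\big)+\mu^2B_{ii}\pi_i
 =\tO(\mu^3B_{ii}^{3/2})
\]
by (a). In particular $\|\varrho\|\lesssim\mu^3\|B\|_F$, which gives the bound
on $\mu\|B^{1/2}(s-\xi)\|$. The last claim follows from
$\ip f{Bs}=\ip{Bf}\xi+\ip{B^{1/2}f}{B^{1/2}(s-\xi)}$.

\smallskip
(c) Let $\mathsf L$ be the average of~\eqref{eq:lik} over uniform signs. We
claim that $\ln\mathsf L\lesssim\cI$. Let $J$ be $\mu^2B$ with its eigenvalues
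truncated at a small constant $c\le1/2$. Then $J\preceq\mu^2B$ and
$\tr J\ge\mu^2\tr B-\mu^4\|B\|_F^2/c$. Let $m+\chi$ be a vector of independent
signs with means $m_i=\tanh(\mu\hat x_i)$. Tilting the uniform law, and using
$\cosh r\le e^{r^2/2}$,
\[
 \mathsf L\le e^{\mu^2\|\hat x\|^2/2}\,e^{-m^\top Jm/2}\,
 \big(\E e^{-2m^\top J\chi}\big)^{1/2}\big(\E e^{-\chi^\top J\chi}\big)^{1/2}.
\]
By Hoeffding's lemma the third factor is at most $e^{\|Jm\|^2}$, and the second
factor cancels this. The Hanson--Wright inequality~\cite{RV13}, in its
moment-generating form, states that for independent centered $|\chi_i|\le2$ and
$\|J\|\le c$,
\[
 \E e^{-\chi^\top J\chi}\le\exp\big(-\E[\chi^\top J\chi]+C\|J\|_F^2\big).
\]
Here $\E[\chi^\top J\chi]=\tr J-\sum_iJ_{ii}m_i^2$. Therefore
\[
 \ln\mathsf L\le\tfrac12\mu^2\big(\|\hat x\|^2-\tr B\big)
 +C\mu^4\Big(\|B\|_F^2+\sum_iB_{ii}\hat x_i^2\Big).
\]
Applying (b) to the rows of $B$ gives $\|B\xi\|\lesssim\|B\|_F$, and hence
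$\mu^2\|Bs\|\lesssim\sqrt\cI$. Since $\hat x=\hat y+\mu Bs$, it follows with
(a) that $\mu^4\sum_iB_{ii}\hat x_i^2\lesssim\cI$ and
$\mu^2\|B^{1/2}\hat x\|\lesssim\sqrt\cI$. Finally, by (a), and by (b) with
$f=\hat x$,
\[
 \mu^2\big(\|\hat x\|^2-\tr B\big)
 \le\mu^2\big(\|\hat y\|^2-\tr B\big)+2\mu^3\ip{\hat x}{Bs}\lesssim\cI .
\]
This proves the claim.

When the data carry no signal, $b$ is uniform and independent of the
transcript. Its projection $b_E$ then satisfies
$\E e^{d\|b_E\|^2/4}\le2^{k/2}$, by Jensen's inequality and comparison with a
Gaussian vector. So, under the true law,
$\E[e^{d\|b_E\|^2/4}/\mathsf L]\le2^{k/2}$. By Markov's inequality,
$d\|b_E\|^2\le4\ln\mathsf L+C(k+1)\ln n$ except with probability
$n^{-101(k+1)}$. This is small enough for a union bound over subsets.
\end{proof}

The points $(x_i,N_i)$ form a sample from the same model in dimension $d+1$, so
Lemmas~\ref{lem:pop} and~\ref{lem:unif} apply to them. In the next lemma,
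hyperplanes lie in $\R^{d+1}$, and $u,u'$ are the first $d$ coordinates of
their unit normals.

\begin{lemma}\label{lem:transfer}
Suppose $d\le n\eps^2\le 2d$. Consider two hyperplanes that are determined,
along with their labels $\sigma,\sigma'$, by the transcript at the end of round
$t$. With high probability the following holds. If their offsets are $O(\eps)$,
their overlaps with $b$ are $\tO(\ell)$, and their distance is at most $D$,
where $D\ge\ell^2$, then
\[
 \Big|\frac1n\ip y{\sigma-\sigma'}-\kappa\ip b{u-u'}\Big|\lesssim\eps\sqrt D\,\Gamma_t .
\]
\end{lemma}

\begin{proof}
Let $\nu=\sigma-\sigma'$ and $p=\frac1nZ^\top\nu-\kappa(u-u')$. We must bound
$\ip bp$. By Lemmas~\ref{lem:pop} and~\ref{lem:unif}(d),
\[
 \|p\|\lesssim\eps\sqrt D+\mu^2\ell^2+\eps^2\lesssim\eps\sqrt D,\qquad
 \sqrt d\,\|\nu\|/n\lesssim\eps\sqrt D .
\]
The vector $\hat p=\frac1n(\Pi X)^\top\nu-\kappa(u-u')$ is determined by the
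transcript. Define a linear map by $Yf=(\Pi(fb^\top))^\top\nu$, using the
matrix part. Then
\[
 p=\hat p+\frac1n(Z-\Pi Z)^\top\nu-\frac\mu nYs .
\]
By (F2), the middle term has norm $\tO(\sqrt d\,\|\nu\|/n)$, and its component
along $b$ is $\tO(\|\nu\|/n)$. For the last term,
$\|Yf\|\le\|\nu\|\|B^{1/2}f\|$, and $\|Y\|_F\le\sqrt d\,\|\nu\|$ because $Y$
has $d$ rows. Also $\ip b{Ys}=\ip\nu{Bs}$. Lemma~\ref{lem:info}(b), applied to
the rows of $Y$ and to $\nu$, gives
\[
 \mu\|Ys\|\lesssim(\sqrt d+\sqrt\cI)\|\nu\|,\qquad
 \mu|\ip b{Ys}|\lesssim\sqrt\cI\,\|\nu\| .
\]
Hence $\|\hat p\|\lesssim\eps\sqrt D(1+\Gamma_t)$ and
$|\ip b{p-\hat p}|\lesssim\eps\sqrt D\,\Gamma_t$. By Lemma~\ref{lem:info}(c),
$|\ip b{\hat p}|\lesssim\min(1,\Gamma_t)\|\hat p\|\lesssim\eps\sqrt D\,\Gamma_t$.
\end{proof}

\subsubsection{Bounding $B$}

Fix the end of an early round $t$. For $w\in\R^d$, let
$|w|_i^2=\sum\ip wq^2/\lambda^2$, summed over the queries $(i,q,\lambda)$ asked
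of row $i$. An exact query contributes $0$ if $w\perp q$, and $\infty$
otherwise. Define
\[
 \vartheta_i^2=\min_{\zeta\in\R^d}\big(\|\zeta\|^2+|\zeta-b|_i^2\big)\le1,
 \qquad \Theta_p=\frac1n\sum_i\vartheta_i^p .
\]
The number $\vartheta_i$ measures how much of the direction $b$ is exposed by
the queries on row $i$. Let $Q$ be the projection onto the span of
$\one,\sigma_0,\dots,\sigma_t$. This space is also spanned by
\[
 \phi_0=\tfrac12(\one+\sigma_0),\qquad
 \phi_r=\tfrac12(\sigma_r-\sigma_{r-1})\ \ (1\le r\le t),\qquad
 \phi_{t+1}=\tfrac12(\one-\sigma_t).
\]

\begin{lemma}\label{lem:exposure}
Let $t$ be early, and $f\in\R^n$.
\begin{enumerate}
\item[(a)] $\displaystyle\|Qf\|^2\le\frac Cn\Big(\ip{\phi_0}f^2+\ip{\phi_{t+1}}f^2
+\frac1\eps\sum_{r=1}^t\ip{\phi_r}f^2\Big)\lesssim\|f\|^2$.
\item[(b)] $f^\top Bf\lesssim\|Qf\|^2+\sum_i\vartheta_i^2f_i^2$.
\item[(c)] If $t=0$, then $\vartheta_i\lesssim A/\ell$ for all $i$. If $t\ge1$
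and $p\in\{2,3,4\}$, then
\[
 \Theta_p\lesssim\frac1d+\Big(\frac A{\eta^6\ell}\Big)^p+\eta^3\ell\,\Gamma_{t-1}^p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta^3/2\le\gamma\le1$ and $0\le r\le t$, call row $i$
\emph{$\gamma$-regular at $r$} if $\ex_i\le1$, its label changes in no round
other than $r$, and $|h_i(j)|\ge\gamma\eps(1+|j-r|)$ for all $j\le t$. Such a
row has $\Omega_i\lesssim1/\gamma$. By Lemma~\ref{lem:observer}, it has
$k_i\lesssim\gamma^{-2}$, its noisy checks in round $j$ have
$\lambda\ge\gamma\eps(1+|j-r|)/(12L)$, and its exact queries are along $V_0$
and possibly $u_r$. So, for $w$ orthogonal to $V_0$ and $u_r$,
\begin{equation}\label{eq:regular}
 |w|_i^2\lesssim\gamma^{-4}\max_{j\le t}\frac{\ip w{u_j-u_r}^2}{\eps^2(1+|j-r|)^2}
 +\frac{\ip w{u_0}^2}{(\eta\ell)^2}.
\end{equation}
The rows that are unsteady or have $\ex_i>1$ number at most
$d(T+3)\le Cn\eps\ell$. We call the other rows \emph{tame}.

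\smallskip
\emph{Witness sets.} For $1\le r\le t$, let $S_r$ be the set of tame rows with
\[
 \ip{x_i}{V_0}\ge\|V_0\|,\qquad \tfrac13\|V_0\|\le\ip{x_i}{u_r}\le\tfrac23\|V_0\|.
\]
The directions $u_r$ and $V_0$ are nearly orthogonal, so this region has
probability at least $c\eps$. By Lemma~\ref{lem:unif}(b), $|S_r|\ge cn\eps$.
These rows have label $-1$ before round $r$ and $+1$ from then on, and they are
$c$-regular at $r$.

Let $S_0$ and $S_{t+1}$ be the sets of tame rows with
$|\ip{x_i}{V_0}|\le\|V_0\|$ and, respectively, $\ip{x_i}{u_0}\ge1$ and
$\ip{x_i}{u_0}\le-1$. Each has at least $cn$ rows. These rows have
$|h_i(j)|\ge1/2$ throughout. Hence they have $k_i\lesssim1$, and all their
checks have $\lambda\ge1/(24L)$.

For all $0\le j,r\le t+1$, the vector $\phi_j$ equals $1$ on $S_r$ if $j=r$,
and $0$ on $S_r$ otherwise. Moreover, for $i\in S_r$,
\begin{equation}\label{eq:witness}
 |w|_i^2\lesssim\|w\|^2+\ip w{u_0}^2/(\eta\ell)^2
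\end{equation}
provided that $w\perp V_0$ and, when $1\le r\le t$, also $w\perp u_r$.

\smallskip
(a) Restricting to the witness sets gives
$\|\sum_rc_r\phi_r\|^2\ge\sum_rc_r^2|S_r|$ for all coefficients $c_r$. By
duality, $\|Qf\|^2\le\sum_r\ip{\phi_r}f^2/|S_r|$, and the first inequality
follows. For the second, the two end terms are trivial. A row whose label
changes in round $r$ has $|h_i(r)|\le|\ip{x_i}{V_{r-1}}|+C\eps$. By
Lemma~\ref{lem:unif}(a) this is $\lesssim\eps$ for all but $d$ rows.
Lemma~\ref{lem:path}(d) then gives
$|\ip{\phi_r}{\phi_{r'}}|\lesssim n\eps/(1+|r-r'|)+d$ for $1\le r,r'\le t$. So
the Gram matrix of $\phi_1,\dots,\phi_t$ has absolute row sums, and hence norm,
$\lesssim n\eps$.

\smallskip
(b) First let $Qf=0$. Any vector $M$ that gives the same answers to all queries
as $fb^\top$ satisfies $\Pi M=\Pi(fb^\top)$, and hence $f^\top Bf\le\|M\|^2$.
We construct a short $M$. Let $\zeta_i$ attain the minimum defining
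$\vartheta_i$. Since $f\perp\phi_r$,
\[
 W_r:=\sum_i\phi_{ri}f_i\zeta_i=\sum_i\phi_{ri}f_i(\zeta_i-b).
\]
Every row has been queried exactly along $V_0$. For $1\le r\le t$, every row
with $\phi_{ri}\ne0$ has been queried exactly along $u_r$. As
$|\zeta_i-b|_i<\infty$, the vector $W_r$ meets the conditions
of~\eqref{eq:witness}.

Let row $i$ of $M$ be $m_i=f_i\zeta_i-W_r/|S_r|$ if $i\in S_r$, and
$m_i=f_i\zeta_i$ if $i$ lies in no witness set. Then $\sum_i\phi_{ri}m_i=0$ for
each $r$, so the sum queries agree. The exact row queries agree too. For each
noisy query $(i,q,\lambda)$, set its noise coordinate to
$\ip{f_ib-m_i}q/\lambda$, so that it also agrees. By~\eqref{eq:witness},
\[
 \|M\|^2=\sum_i\big(\|m_i\|^2+|m_i-f_ib|_i^2\big)
 \lesssim\sum_i\vartheta_i^2f_i^2
 +\sum_r\frac1{|S_r|}\Big(\|W_r\|^2+\frac{\ip{W_r}{u_0}^2}{(\eta\ell)^2}\Big).
\]
Apply the second inequality of (a) to each coordinate of $(f_i\zeta_i)_i$, and
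to $(f_i\ip{\zeta_i-b}{u_0})_i$. This bounds the last sum by
\[
 \tO(1)\sum_if_i^2\Big(\|\zeta_i\|^2+\frac{\ip{\zeta_i-b}{u_0}^2}{(\eta\ell)^2}\Big)
 \lesssim\sum_i\vartheta_i^2f_i^2 ,
\]
because every row was asked $(i,u_0,\eta\ell)$. For general $f$, write
$f=Qf+(f-Qf)$ and use $B\preceq I$ and $\vartheta_i\le1$.

\smallskip
(c) For $r\le t$, let $\zeta$ be the projection of $b$ on the span of $u_r$ and
$V_0$. These directions are nearly orthogonal, and
$\ip b{V_0}=a_1-a_0\lesssim\eps A/\ell$ by Lemma~\ref{lem:path}(a). Hence
$\|\zeta\|\lesssim A/\ell$. If $t=0$, all row queries lie in this span, which
proves the first claim.

Let $t\ge1$. By~\eqref{eq:growth} for the earlier rounds,
$|a_j-a_r|\lesssim\eps|j-r|A/\ell$, and so
$|\ip{\zeta-b}{u_j-u_r}|\lesssim\eps|j-r|A/\ell$. By~\eqref{eq:regular} with
$w=\zeta-b$, a row that is $(\eta^3/2)$-regular at $r$ has
$\vartheta_i\lesssim A/(\eta^6\ell)$.

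Consider a tame row with $|h_i(0)|\ge5\eta^3\ell$ and $|h_i(j)|\ge\eta^3\eps$
for all $j\le t$. If $|\ip{x_i}{V_0}|\ge2\eta^3\eps$, then $h_i$ is monotone,
with steps of size at least $\eta^3\eps$. The row is then $(\eta^3/2)$-regular
at the round in which its label changes, or, if there is none, at the round
minimizing $|h_i|$. Otherwise its steps have size at most $3\eta^3\eps$, so
$|h_i(j)|\ge2\eta^3\ell$ throughout, and the row is $(\eta^3/2)$-regular at $0$.
By Lemma~\ref{lem:unif}(b), the remaining rows number
$\lesssim n\eta^3\ell+dT\lesssim n\eta^3\ell$.

For a remaining row, take $\zeta$ to be the projection of $b$ on the span of
$u_0$, $u_1$ and the $u_j$ for which the row was checked. Then
$|\zeta-b|_i=0$. These vectors are known at the end of round $t-1$, so
Lemma~\ref{lem:info}(c) gives $\vartheta_i^2\lesssim k_i/d+\Gamma_{t-1}^2$. As
$\vartheta_i\le1$, it follows that
$\vartheta_i^p\lesssim k_i/d+\Gamma_{t-1}^p$. Sum over rows, using
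$\sum_ik_i\lesssim n$.
\end{proof}

\subsubsection{Completing the Proof}

We prove by induction that every early round $t$ satisfies~\eqref{eq:growth}
and
\begin{equation}\label{eq:ind}
 \Gamma_t^2\le\eta^{-1/4}\ell^{-3}a_t^2 .
\end{equation}
Only these two explicit inequalities are passed from one round to the next, so
the factors hidden in $\lesssim$ do not accumulate.

By Lemma~\ref{lem:exposure}(b),
\[
 B_{ii}\lesssim Q_{ii}+\vartheta_i^2,\qquad \tr B\lesssim T+n\Theta_2,\qquad
 \|B\|_F^2\lesssim T+n\Theta_4 .
\]
The sum queries give $Q\hat y=Qy$. With Lemma~\ref{lem:info}(a), we get
$\hat y^\top B\hat y\lesssim\|Qy\|^2+T+n\Theta_4$. Since $\mu^2T\lesssim1$ and
$\mu^4n/d\lesssim\ell^{-2}$,
\begin{equation}\label{eq:Gamma}
 \Gamma_t^2\lesssim\frac1d+\frac{\sqrt{\Theta_2}}{\ell\sqrt d}
 +\frac{\Theta_4+\|Qy\|^2/n}{\ell^2}.
\end{equation}

\head{The first round.}
For $t=0$, \eqref{eq:growth} follows from Lemma~\ref{lem:path}(a). That lemma,
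the bound $|\ip\one y|\lesssim\sqrt n$ and Lemma~\ref{lem:exposure}(a) give
$\|Qy\|^2\lesssim na_0^2$. Also $\vartheta_i\lesssim a_0/\ell$ and
$a_0\le\ell^2/\eta$. So~\eqref{eq:Gamma} yields
$\Gamma_0\lesssim a_0/(\eta\ell)$, which implies~\eqref{eq:ind}.

\head{Comparison with a straight path.}
Let $t\ge1$ be early. For $r\le t$, consider the hyperplane $\hat H_r$ through
the origin of $\R^{d+1}$ with normal along $(u_0+rV_0,\eta\ell)$. Its labels
are
\[
 \sign\big(\ip{x_i}{u_0}+\eta\ell N_i+r\ip{x_i}{V_0}\big),
\]
and the observer knows them at the end of round $0$. Its overlap with $b$ is
$\tO(a_0)$. By Lemma~\ref{lem:path}(b), it is within $C\ell$ of $H_0$ and
within $C\eta\ell$ of $H_r$. Apply Lemma~\ref{lem:transfer} to $H_0,\hat H_r$
at the end of round $0$, and to $\hat H_r,H_r$ at the end of round $t$. Adding
Lemma~\ref{lem:path}(a),
\begin{equation}\label{eq:noise}
 \Big|\frac1n\ip y{\sigma_r}-\kappa a_r\Big|
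 \lesssim\eps A+\eps\sqrt\ell\,\Gamma_0+\eps\sqrt{\eta\ell}\,\Gamma_t
 \lesssim\frac{\eta A+\sqrt\eta\,\ell^{3/2}\Gamma_t}{T}\qquad(r\le t).
\end{equation}

\head{The bound on $\Gamma_t$.}
Put $U=A+\sqrt\eta\,\ell^{3/2}\Gamma_t$. By~\eqref{eq:noise} and
$a_r-a_{r-1}\lesssim A/T$, we have $|\ip{\phi_r}y|\lesssim nU/T$ for
$1\le r\le t$. For $r=0$ and $r=t+1$ we have $|\ip{\phi_r}y|\lesssim nU$.
Lemma~\ref{lem:exposure}(a) gives
\[
 \|Qy\|^2/n\lesssim U^2/\ell\lesssim A^2/\ell+\eta\ell^2\Gamma_t^2 .
\]
Next insert~\eqref{eq:ind} for round $t-1$ into Lemma~\ref{lem:exposure}(c).
Using $1/d\lesssim A^2\le\ell^4/\eta^2$ and $\ell=\eta^{100}$,
\begin{align*}
 \Theta_2&\lesssim\eta^{-12}\ell^{-2}A^2,\\
 \Theta_3&\lesssim A^2+\eta^{-18}\ell^{-3}A^3+\eta^{21/8}\ell^{-7/2}A^3
   \lesssim\sqrt\ell\,A,\\
 \Theta_4&\lesssim A^2+\eta^{-24}\ell^{-4}A^4+\eta^{5/2}\ell^{-5}A^4
   \lesssim A^2/\ell .
\end{align*}
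Now~\eqref{eq:Gamma} reads
$\Gamma_t^2\lesssim\ell^{-3}A^2+\eta\Gamma_t^2$. The last term is absorbed on
the left, so $\Gamma_t^2\lesssim\ell^{-3}A^2$. This proves~\eqref{eq:ind}.

\head{The next overlap.}
With this bound, \eqref{eq:noise} becomes
$\frac1n\ip y{\sigma_t}=\kappa a_t+\tO(\sqrt\eta\,A/T)$. The sum query of round
$t$ gives $\ip{\hat y}{\sigma_t}=\ip y{\sigma_t}$. By Lemma~\ref{lem:info}(b),
\[
 \Big|\frac\mu n\ip s{\sigma_t}-\frac{\mu^2}n\ip y{\sigma_t}\Big|
 \lesssim n^{-1/2}+\frac{\mu^4}n\sum_iB_{ii}^{3/2}
 \lesssim n^{-1/2}+\mu^4\Theta_3\lesssim\frac{\sqrt\ell\,A}T .
\]
Finally $|\bar\sigma_t\ip{\bar x}b|\lesssim n^{-1/2}$, so~\eqref{eq:update}
gives
\[
 \|v_{t+1}\|\,a_{t+1}=\frac1n\ip{y+\mu s}{\sigma_t}-\bar\sigma_t\ip{\bar x}b
 =\kappa(1+\mu^2)a_t+\tO(\sqrt\eta\,A/T).
\]
Since $\|v_{t+1}\|=\kappa+\tO(\eps)$ and $\eps=\ell/T$, we conclude that
\[
 |a_{t+1}-(1+\mu^2)a_t|\lesssim\sqrt\eta\,A/T\le\sqrt\eta\,\mu^2a_t .
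\]
This is~\eqref{eq:growth}, and the induction is complete. The high-probability
events fail with total probability $O(n^{-90})\le\delta/6$, which proves
Lemma~\ref{lem:key}. \qed

\end{document}
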